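# A Square-Root Law for Deterministic Rate Allocation in Well-Conditioned Cluster-Tree WSNs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many up-and-down passes (sweeps) over a cluster tree a deterministic protocol needs to compute the proportionally fair rates of a well-conditioned network. The tree has height at most $h$, the data are $B$-bit integers, and each link carries $b$ bits per direction and sweep. A network is $\kappa$-conditioned if every cluster that its sensors can fill is then the bottleneck for at least a $1/\kappa$ share of their total priority. With $L=B/\log b$, the answer is $\Theta(\sqrt{L\min\{h,L\}})$, provided that $h\ge3$, $L\ge34$, $8h\le\kappa\le b^{\sqrt L}$ and $b\ge Ch^4B^2$ for an absolute constant $C$. At fixed height, the attainable number of bits therefore grows quadratically with the number of sweeps, whereas the Coupled-Decompositions Method can gain as few as two bits per iteration. The lower bound allows arbitrary message encodings and an error of one unit in every rate. It shows that deep nesting of capacities destroys the quadratic gain.

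**Keywords:** wireless sensor networks; fair rate allocation; distributed optimization; signalling; lower bounds

## 1. Introduction

In a beacon-enabled Wireless Sensor Network (WSN), guaranteed time slots are granted by coordinators arranged in a cluster tree. A fair grant depends on requests made throughout the tree, so information must travel to the sink and back several times. We call each round trip a *sweep*. Every sweep costs energy and delays the allocation.

Morell et al. [1] formulated this task as a Network Utility Maximization (NUM) problem and solved it with the Coupled-Decompositions Method (CDM). An iteration of the CDM takes two sweeps, and 10–30 iterations sufficed in their experiments. They also removed an exponential dependence on the number of levels that affected an earlier version of the method. Two questions remain. How quickly can any method converge? Must the number of levels affect the number of iterations at all?

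We answer both for deterministic protocols on well-conditioned networks, in which no cluster is filled by a negligible share of its sensors. Let $h$ bound the height, let the data have $B$ bits and the messages $b$ bits, and put $L=B/\log b$. If $h\ge3$, $L\ge34$, $b\ge Ch^4B^2$, and the condition number lies between $8h$ and $b^{\sqrt L}$, the optimal number of sweeps is

$$\Theta\Big(\sqrt{L\,\min\{h,L\}}\Big).$$

A plain search on the prices takes $O(L)$ sweeps. Our protocol reduces this to $O(\sqrt L)$ on trees of fixed height. Our lower bound shows that the square root cannot be improved, and that the cost must grow as $\sqrt h$ until it reaches that of the plain search.

Section 2 formulates the problem and develops the protocol. Section 3 proves the lower bound. Section 4 combines the two and compares them with the CDM, and Section 5 concludes. Logarithms in complexity bounds are to base 2.

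## 2. Distributed Fair Rate Allocation in Few Sweeps

### 2.1. Problem Formulation under Signalling Constraints

The network is a rooted tree. Its leaves are *sensors*, its inner nodes are *heads*, and its root is the sink. Heads may be pure routers. A head with traffic of its own simulates an extra leaf of its parent, which at most doubles its messages. Sensors have height 0, and $\mathrm{ht}(u)\le h$ denotes the height of node $u$.

Let $S_v$ be the set of sensors below head $v$. The NUM problem is

$$\max\ \sum_j w_j\log r_j\quad\text{s.t.}\quad m_j\le r_j\le M_j\ \ \forall j,\qquad \sum_{j\in S_v}r_j\le c_v\ \ \forall v. \tag{1}$$

Write $W_v=\sum_{j\in S_v}w_j$. In a *$B$-bit network*, the priorities $w_j\ge1$, guaranteed rates $m_j\ge0$, requests $M_j>m_j$ and capacities $c_v$ are integers, and all $W_v,M_j,c_v$ are at most $2^B$. As in [1], we assume strict feasibility: $\sum_{j\in S_v}m_j<c_v$.

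Each node knows the tree, the parameters $h,B,b$, and its own data. A *sweep* has two phases. In the upward phase, each node hears from its children and then sends a $b$-bit string to its parent. In the downward phase, each head hears from its parent and then sends a $b$-bit string to each child. A message may be any function of the sender's data and of everything it has received. After the last sweep, each sensor outputs its rate.

For a water level $t\ge0$, that is, an inverse price, define the demands of sensors $j$ and heads $v$ by

$$f_j(t)=\min\{M_j,\max\{m_j,w_jt\}\},\qquad F_v=\sum_{u\text{ child of }v}f_u,\qquad f_v=\min\{c_v,F_v\}.$$

The *level* of $v$ is $t_v=\min\{t:F_v(t)\ge c_v\}$, or $\infty$ if there is no such $t$.

**Definition 1.** A head $v$ is *$\kappa$-conditioned* if $t_v=\infty$ or the left derivative satisfies $F_v'(t_v^-)\ge W_v/\kappa$. A network is $\kappa$-conditioned if all its heads are.

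This derivative is the total priority of the sensors whose rates are still growing when $v$ fills up. The definition assumes no smoothness and no separation between different levels.

### 2.2. Existing Work

Price-based methods for NUM go back to Kelly et al. [2], and the CDM is developed further in [3]. The distributed Newton method of Wei et al. [4] converges quadratically to a neighbourhood of the optimum, but each of its steps contains an inner iteration on the prices.

The closest convergence result is due to Wang, Chen and Xia [5]. They consider monotone concave functions whose slopes are bounded away from zero and infinity. The optimal error in locating the root after $R$ value-and-supergradient queries is $\exp(-R\log R+O(R))$, so $B$ bits cost $\Theta(B/\log B)$ queries. Like them, we exploit the bounded total variation of the slope. We go below their bound because a sweep can also report where that variation is located.

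Round lower bounds are known for distributed selection by generic algorithms [6] and for two-party linear programming in the plane [7]. They are stated in terms of the number of elements or constraints, and address neither conditioning nor nested capacities.

We borrow several ideas. Median search among breakpoints is classical for a single capacity [8]. Our geometric weights adapt Cole's refinement of parametric search [9], and our summaries follow Greenwald and Khanna [10]. Within one stage, our adversary uses pointer chasing and round elimination [11,12]. The main new step in the lower bound is to chain the stages, so that the outputs of many unfinished searches become the hidden inputs of a search higher in the tree.

### 2.3. Review of the Water-Filling Solution

Let $\tau_{jv}$ be the least level among the heads strictly between $j$ and $v$, with $\min\emptyset=\infty$. Since $f_u(t)=F_u(\min\{t,t_u\})$ for every head $u$, induction gives

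$$F_v(t)=\sum_{j\in S_v}f_j(\min\{t,\tau_{jv}\}). \tag{2}$$

The following description of the optimum is standard (see, e.g., [13]).

**Proposition 1.** *The optimal rate of sensor $j$ is $f_j(\theta)$, where $\theta$ is the least level among its ancestors. Every finite level is a fraction in $(0,2^B]$ with denominator at most $2^B$.*

**Proof.** See the Appendix.

### 2.4. Proposed Algorithm

Every head $v$ searches for its own level, and all searches run in parallel. We describe one of them. Fix an integer $k\ge64$ and put

$$L_k=\frac{B}{\log k},\quad G=\Big\lceil\sqrt{L_k/h}\Big\rceil,\quad \lambda=k^{-G},\quad \omega=\frac\lambda k,\quad \eta=2^{-2B-2}.$$

The *grid* consists of the multiples of $\eta$. The search keeps a bracket $I=(a,a']$ that contains $t_v$ and has its ends on the grid. Its length is $\delta=a'-a$. Initially $I=(0,2^B]$. If the first upward phase shows that $F_v(2^B)<c_v$, then $t_v=\infty$ and the search ends.

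#### 2.4.1. Open Nodes

The *breakpoints* of a sensor $j$ are $m_j/w_j$ and $M_j/w_j$. The breakpoint of a head $u$ is $t_u$. A node in the subtree of $v$ is *open* if it has a breakpoint in $I$. For a head, this means $F_u(a)<c_u\le F_u(a')$. In particular, $v$ is open.

For each $j\in S_v$, let $u$ be the first open node on the path from $j$ to $v$. We *charge* $j$ to $u$ if $u=j$, or if

$$m_j/w_j\le a,\qquad M_j/w_j>a',\qquad \tau_{ju}>a'.$$

Otherwise $j$ is *inert*. In that case $m_j/w_j>a'$, or $M_j/w_j\le a$, or $\tau_{ju}\le a$. The term of an inert sensor in (2) is therefore constant on $[a,a']$, both for $u$ and for the ancestors of $u$.

When $I$ shrinks, inert sensors stay inert. A sensor charged to $u$ stays charged to $u$ while $u$ is open. Afterwards it becomes inert or is charged to a higher node.

Let $A_u$ be the total priority charged to an open node $u$, and let $V_u$ be the total charged to nodes strictly below $u$. Sensors charged to a head $u$ contribute exactly $w_jt$ to $F_u$ on $I$. Hence, for an open head,

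$$A_u\le F_u'(t^-)\le A_u+V_u\qquad(t\in I). \tag{3}$$

One upward phase computes these quantities. Each node sends $f_u(a)$, $f_u(a')$, the priority already charged in its subtree, and the priority that is so far neither charged nor inert.

#### 2.4.2. Estimates

An open node is *ready* if $A_u>0$ and $V_u\le\lambda A_u$. Open sensors are always ready, and their *estimates* are their breakpoints in $I$. The estimate of a ready head is the Newton point

$$a+\frac{c_u-F_u(a)}{A_u}.$$

By (3), this point lies in $[t_u,t_u+\lambda\delta]$.

All estimates are rounded down to the grid. Let $e$ be the least multiple of $\eta$ with $e\ge\lambda\delta$. Then every estimate is within $e$ of the corresponding breakpoint.

#### 2.4.3. Weighted Quantiles

For open nodes other than $v$, define

$$\psi_u=\omega^{\mathrm{ht}(u)}A_u,\qquad \Psi=\sum_{u\ne v\text{ open}}\psi_u .$$

Each estimate of a ready node $u\ne v$ receives weight $\psi_u$. These weights add up to at most $2\Psi$.

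**Proposition 2.** *Let weighted points of total weight $X$ be held in the subtree of $v$. One upward phase, with lists of at most $kh$ points, gives $v$ a set $P$ of at most $kh$ points such that every closed interval disjoint from $P$ carries weight at most $X/k$.*

**Proof.** See the Appendix.

### 2.5. Algorithmic Form

**Algorithm.** Repeat the following two sweeps until $\delta\le4\eta$.

1. *Upward:* compute the estimates and the set $P$ of Proposition 2. If $v$ is ready, add its estimate to $P$.

   *Downward:* announce the *pivots*. They are the points of $(a,a')$ of the form $p\pm2e$ with $p\in P$, or of the form $a+i\eta\lceil\delta/(k\eta)\rceil$ with $1\le i\le k$.

2. *Upward:* evaluate $F_v$ at the pivots.

   *Downward:* announce the new bracket $I'=(x,x']$. Here $x,x'$ are the consecutive points, among the pivots and $a,a'$, with $F_v(x)<c_v\le F_v(x')$.

The final bracket is half-open and has length at most $2^{-2B}$. It contains only one fraction with denominator at most $2^B$, so $v$ recovers $t_v$ exactly. Each downward phase also passes on the least level found so far along the path. The sensors then obtain their rates from Proposition 1.

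### 2.6. Signalling

For one search, a message contains $O(kh)$ numbers of $O(B)$ bits, together with the total weight of a list. After scaling by $\omega^{-h}$, this weight is an integer of $O(B+hG\log k)=O(B+h\log k)$ bits. A link serves at most $h$ searches. Messages of $O(h^2kB)$ bits therefore suffice.

### 2.7. Convergence to the Optimal Rate Allocation

Call an iteration *fast* if $I'\subseteq(p-2e,p+2e]$ for some $p\in P$, and *slow* otherwise. Since charges only move upward or disappear, $\Psi$ never increases.

**Lemma 1.** *A slow iteration reduces $\Psi$ to at most $\Psi/\sqrt k$. If $v$ is $\kappa$-conditioned, then $\Psi\ge\omega^hW_v/\kappa$ at the start of every slow iteration.*

**Proof.** No point $p\pm2e$ lies strictly between $x$ and $x'$. In a slow iteration, each $p\in P$ therefore satisfies $p+2e\le x$ or $p-2e\ge x'$. Thus $P$ is disjoint from $[x-e,x'+e]$.

Every ready node that remains open has an estimate in this interval. It follows that $v$ is not ready. By Proposition 2, the ready nodes that remain open contribute at most $2\Psi/k$ to $\Psi$.

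A node that is not ready has $A_u\le V_u/\lambda$. The ancestors of any node have distinct heights, so

$$\sum_{u\ne v\text{ not ready}}\psi_u\ \le\ \sum_{u'\ne v\text{ open}}A_{u'}\sum_{i>\mathrm{ht}(u')}\frac{\omega^i}{\lambda}\ \le\ \frac{2\omega}{\lambda}\Psi=\frac{2\Psi}k .$$

Any other contribution belongs to a node that ceases to be open. It disappears or is multiplied by at most $\omega$. The new value of $\Psi$ is thus at most $(4/k+\omega)\Psi\le5\Psi/k\le\Psi/\sqrt k$.

For the second claim, (3) gives $A_v+V_v\ge W_v/\kappa$. As $v$ is not ready, $V_v\ge\lambda W_v/(2\kappa)$. Hence $\Psi\ge\omega^{h-1}V_v\ge\omega^hW_v/\kappa$. ∎

**Theorem 1.** *For every integer $k\ge64$, the algorithm solves (1) exactly on every $\kappa$-conditioned $B$-bit network of height at most $h$. It uses messages of $O(h^2kB)$ bits, and its number of sweeps is at most*

$$2\min\Big\{1+6L_k,\ \ 2+4h+8\sqrt{hL_k}+2\log_k\kappa\Big\}.$$

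**Proof.** Initially $\Psi\le W_v$. By Lemma 1, there are at most $1+2h(G+1)+2\log_k\kappa$ slow iterations.

A fast iteration leaves a bracket of length at most $4e$. If $e=\eta$, the search ends. Otherwise $4e\le8\lambda\delta\le k^{-G/2}\delta$. The length needs to fall by a factor of only $2^{3B}$, so there are at most $1+6L_k/G$ fast iterations. Adding the two counts and substituting $G$ gives the second bound.

The equally spaced pivots make every iteration either end the search or divide $\delta$ by at least $k/2\ge\sqrt k$. This gives the first bound. ∎

## 3. A Lower Bound for All Deterministic Protocols

Fix positive integers $H,q,b$ and put $K=64bq^2H$. We build a network on which an adversary survives $H$ stages of $q$ sweeps each. In this section, "conditioned" means $16H$-conditioned.

### 3.1. The Network

All priorities are 1 and all guaranteed rates are 0. A *cluster of rank 0*, or *cell*, is a head with two sensors. A *cluster of rank $s\ge1$* is a head whose children are $K$ *relays*. Each relay has $K^{q+1}$ clusters of rank $s-1$ as children, and we call these the *members* of the rank-$s$ cluster. A rank-$s$ cluster contains $n_s=K^{(q+2)s}$ cells. The sink has rank $H$ and height $2H+1$.

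For $1\le s\le H$ and $0\le i\le q$, define lengths backwards by

$$\zeta_{H,q}=K,\qquad \ell_{s,i}=K^{q+3}\zeta_{s,i},\qquad \zeta_{s,i-1}=K^2\ell_{s,i},\qquad \zeta_{s-1,q}=\zeta_{s,-1}.$$

Put $T=\zeta_{0,q}=K^{1+(q+5)(q+1)H}$.

In each cell, one sensor requests $2T$ and the other requests a private integer $M\in[1,T]$. Everything except these private requests is public. Clusters of rank $s$ have capacity $c_s$, where

$$c_0=2T+1,\qquad c_s=K^{q+2}c_{s-1}-\Delta_s,\qquad \Delta_s=3n_s\ell_{s,0}.$$

These capacities are positive, because $c_s/n_s\ge2T+1-6T/K^2$. Relays have capacity $4Tn_H$ and never fill. All data are at most $4Tn_H\le K^{17Hq^2}$.

For a cluster $v$, put $E_v=c_v-F_v$ and $D_v=\max\{E_v,0\}=c_v-f_v$. A cell has $D_v(t)=(2T+1-M-t)^+$ for $t\ge T$. A cluster of rank $s\ge1$ satisfies

$$E_v=\sum_{u\text{ member of }v}D_u-\Delta_s. \tag{4}$$

Thus $E_v$ is nonincreasing and $n_s$-Lipschitz on $[T,\infty)$.

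### 3.2. Dials

The adversary keeps a shrinking set of *permitted* assignments of the private requests.

**Definition 2.** Let $T\le\alpha<\beta$ and $\sigma\ge n_s/(8H)$ be integers. A rank-$s$ cluster $v$ is a *dial of slope $\sigma$ on $[\alpha,\beta]$* if, for every integer $y$ with $\alpha<y/\sigma\le\beta$, there is a permitted assignment below $v$ for which

$$D_v(t)=(y-\sigma t)^+\quad\text{for all }t\ge\alpha,$$

and all heads strictly below $v$ are conditioned.

Under that assignment $t_v=y/\sigma$, and $v$ is conditioned too, since $W_v=2n_s$. Initially, every cell is a dial of slope 1 on $[T,2T]$.

To *park* a dial is to fix its assignment for $y=\sigma(\alpha+1)$. Afterwards $D_v=0$ on $[\alpha+1,\infty)$. A cluster is *live* if neither it nor an ancestor has been parked.

**Proposition 3.** *Let the live members of a rank-$s$ cluster $v$ be dials on $[\alpha,\beta]$, with independently selectable assignments and total slope $\sigma\ge n_s/(8H)$. Let its other members be parked, with $D_u=0$ on $[\alpha,\infty)$. Then $v$ is a dial of slope $\sigma$ on $[\alpha,\beta-25H\ell_{s,0}]$, provided that this interval has positive length.*

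**Proof.** Since $\sigma\le n_s$, we have $1\le\Delta_s/\sigma\le24H\ell_{s,0}$. Given $y$, put $x=(y+\Delta_s)/\sigma$. For each live member $u$, of slope $\sigma_u$, round $\sigma_ux$ up or down to an integer $y_u$ so that $\sum_u y_u=y+\Delta_s$. Then

$$\alpha<y/\sigma\le x-1<y_u/\sigma_u<x+1\le\beta .$$

Set each live member to $y_u$. By (4), $E_v(t)=y-\sigma t$ on $[\alpha,y/\sigma]$. By monotonicity, $E_v\le0$ beyond that interval. ∎

### 3.3. Invariants of the Adversary

During stage $s$, the subtrees rooted at the relays of live rank-$s$ clusters are called *boxes*. The adversary also keeps a shrinking set of cells, called the *reserve*. Initially it contains every cell, and parked clusters are removed from it. Let $\rho_v$ be the number of reserve cells in $v$. Three invariants are maintained.

**(I1)** Requests outside the boxes are fixed. The permitted assignments form a product of nonempty sets, one for each box. They all produce the same messages so far on every link with an end outside the boxes.

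**(I2)** Initially, and after each sweep of stage $s$, every live cluster of rank $s'\ge s$ has $\rho_v\ge n_{s'}/(4H)$.

**(I3)** At the start of stage $s$, all live clusters $u$ of rank $s-1$ are dials on a common interval $[\alpha,\alpha+\zeta_{s-1,q}]$. Their slopes satisfy $\sigma_u\ge\rho_u\ge n_{s-1}/(4H)$. Every parked cluster has $D=0$ on $[\alpha,\infty)$.

These hold at the start of stage 1. Each box of one stage lies inside a box of the next, so a change of stage preserves (I1).

Given the earlier messages, the next upward message of a box depends only on its own requests. To preserve (I1) through a sweep, it therefore suffices to make that message constant on each box's permitted set. All messages outside the boxes are then determined, as are those sent down into them.

### 3.4. Setting Up a Stage

Fix $s$ and write $n=n_s$, $\ell_i=\ell_{s,i}$ and $\zeta_i=\zeta_{s,i}$. For words $p$ of length $i\le q$ over $\{1,\dots,K\}$, define centres by

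$$x_\emptyset=\alpha+4\ell_0,\qquad x_{pd}=x_p+7d\,\ell_{i+1}\quad(i<q,\ 1\le d\le K).$$

Each word has three nested intervals:

- its *window* $[x_p-3\ell_i,\,x_p+3\ell_i]$;
- its *core* $[x_p-\ell_i,\,x_p+\ell_i]$;
- its *zone* $Z_p=[x_p-\zeta_i,\,x_p]$.

The windows of $p1,\dots,pK$ are disjoint. They lie in $(x_p,x_p+\zeta_i]$, and hence in the core of $p$. All windows lie in $(\alpha,\alpha+7\ell_0]$.

**Tables.** Let $v$ be a live rank-$s$ cluster. By (I2), it has at least $K^{q+2}/(4H)$ live members. At least $2(q+1)$ of its relays have $2K^q$ or more live members each. Otherwise the total would be at most $(2q+3)K^{q+1}$, which is too small. Arrange $2(q+1)$ such relays in *pairs* numbered $0,\dots,q$.

In each relay of pair $i$, assign two live members $u,u'$ to every word $p$ of length $i$, using each member at most once. They form *entry* $p$ of that relay's *table*. The value of the entry is an integer $z$ with $|z|\le Y_i:=2n\zeta_i$. It is realized by setting the two dials to

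$$y_u=\sigma_u(x_p+2\ell_i)+z,\qquad y_{u'}=\sigma_{u'}(x_p-2\ell_i)-z .$$

Both $|z|/\sigma_u$ and $|z|/\sigma_{u'}$ are at most $8HK^{q+2}\zeta_i\le\ell_i$. So the two levels stay in the window of $p$, on opposite sides of the core. Consequently, on $[\alpha,\infty)$:

$$\text{changing an entry from }0\text{ to }z\text{ adds }z\text{ to }E_v\text{ on its core, and }0\text{ outside its window.} \tag{5}$$

Remove the cells of all entries from the reserve. Each rank-$s$ cluster loses at most $8K^qn_{s-1}\le n/(8H)$ cells. Every live cluster of rank $s'\ge s$ therefore still has $\rho_v\ge n_{s'}/(8H)$.

**Free members.** The remaining live members of $v$ are *free*. Their total slope lies between $\rho_v$ and $n$. Fix them at $y_u=\sigma_u\xi$ for a common integer $\xi$, and let $E_v^\circ$ denote $E_v$ when all entries are zero.

For $\xi=x_\emptyset+3\ell_0$, we have $E_v^\circ(x_\emptyset)\le3\ell_0n-\Delta_s=0$. For $\xi=x_\emptyset+24H\ell_0$, we have $E_v^\circ(x_\emptyset)\ge0$. A unit step in $\xi$ changes this value by at most $n$. We can therefore choose $\xi$ in this range with $|E^\circ_v(x_\emptyset)|\le n$. The choice is within the range of the dials, since $28H\ell_0\le\zeta_{s-1,q}$.

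For each relay in a pair, keep one permitted assignment for each possible table. All other relays now have fixed assignments.

**The invariant within a stage.** After $i$ sweeps of the stage, the adversary has a word $p$ of length $i$, common to all clusters. Write $g_j$ for the sum of the two entries of pair $j$ indexed by the length-$j$ prefix of $p$. Every live rank-$s$ cluster satisfies:

**(a)** The tables of pairs $0,\dots,i-1$ are fixed, and $\Phi_v:=E_v^\circ+g_0+\dots+g_{i-1}$ obeys $|\Phi_v(x_p)|\le n$.

**(b)** For each relay of a pair $j\ge i$, project its permitted tables onto the entries whose words begin with $p$. This projection has density at least $3/4$ among all possible vectors of values.

Both statements hold for $i=0$.

**Proposition 4.** *Suppose that (a) holds, that (b) holds for pair $i$, and that all permitted sets are nonempty. Then $g_i$ can take every integer value in $[-Y_i,Y_i]$. Moreover, $v$ is a dial on $Z_p$ of slope at least $\rho_v$.*

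**Proof.** Fix an integer $g$ with $|g|\le Y_i$. At least $Y_i+1$ pairs $(z,g-z)$ have both coordinates in range. Each of the two relays excludes at most $(2Y_i+1)/4$ values of its entry $p$. Some pair is therefore permitted.

The zone $Z_p$ lies in the core of every prefix of $p$, including $p$ itself, and is disjoint from the windows of all other words. By (5), $E_v=\Phi_v+g_i$ on $Z_p$.

When all entries are zero, no member has its level in $Z_p$, and the free members have their levels to the right of it. Hence $\Phi_v$ is affine on $Z_p$ with slope $-\sigma$, for an integer $\sigma\in[\rho_v,n]$.

Given an integer $y$ with $x_p-\zeta_i<y/\sigma\le x_p$, choose

$$g_i=y-\sigma x_p-\Phi_v(x_p).$$

This is an integer of absolute value at most $n\zeta_i+n\le Y_i$. It gives $E_v(t)=y-\sigma t$ on $Z_p$, and $E_v\le0$ to the right of $Z_p$. All heads strictly below $v$ are conditioned, because each member has been set as a dial or parked. ∎

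### 3.5. Answering the Sweeps

**Lemma 2.** *The adversary can maintain the invariants through all $Hq$ sweeps and keep at least $n_H/2$ cells in the reserve.*

**Proof.** Consider sweep $i+1$ of stage $s$, where $i<q$ and the current word is $p$.

*Step 1: fix the messages of pairs $j>i$.* For each of their relays, the $2^b$ possible messages partition the permitted tables. Keep a class whose projection in (b) has density at least $\frac34 2^{-b}$.

Call a letter $d$ *bad* for the relay if the further projection onto the entries beginning with $pd$ has density below $3/4$. A set is contained in the product of its $K$ projections. So the number $\nu$ of bad letters satisfies $(3/4)^\nu\ge\frac342^{-b}$, which gives $\nu\le4b$.

A letter is bad for a cluster if it is bad for one of these relays. Each cluster has at most $8bq$ bad letters.

*Step 2: choose the next letter.* By averaging, there is a letter $d$ such that the clusters for which it is bad contain at most

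$$\frac{8bq}{K}\,n_H=\frac{n_H}{8qH}$$

reserve cells. Mark those clusters. Then, for $s'=s,\dots,H$ in order, mark every unmarked live rank-$s'$ cluster that has fewer than $n_{s'}/(4H)$ reserve cells outside marked clusters.

*Step 3: park the maximal marked clusters.* The tables of pair $i$ have not been restricted in this sweep. By Proposition 4, every live rank-$s$ cluster is a dial on $Z_p$.

Apply Proposition 3 rank by rank, using the reserve from before the marking. Every live cluster of higher rank is a dial on the left half of $Z_p$, because

$$25H\sum_{s'>s}\ell_{s',0}\le\frac{50H\,\zeta_{s,q}}{K^2}\le\frac{\zeta_i}2 .$$

The maximal marked clusters can thus be parked. Their functions $D$ then vanish on $[x_p,\infty)$, which contains all later zones. Removing their cells from the reserve establishes (I2).

*Step 4: steer the other clusters.* For each remaining live rank-$s$ cluster, fix the tables of pair $i$ so that $g_i=-\Phi_v(x_{pd})$. Proposition 4 allows this, since the Lipschitz bound gives $|\Phi_v(x_{pd})|\le n+n\zeta_i\le Y_i$.

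Now (a) holds for the word $pd$. So does (b), because $d$ is not bad for this cluster. Every box has either a fixed assignment or a message fixed in Step 1, so (I1) holds too. After $q$ sweeps, Proposition 4 gives (I3) for the next stage, with the zone of the final word as the common interval.

It remains to count the cells removed from the reserve.

- Entries remove at most $n_H/(8H)$ cells per stage, and $n_H/8$ in total.
- Bad letters remove at most $n_H/(8qH)$ cells per sweep, and $n_H/8$ in total.
- A cluster is marked at most once. The threshold rule of Step 2 therefore removes at most $n_H/(4H)$ further cells per rank, and $n_H/4$ in total.

At least $n_H/2$ cells remain. In particular, the sink is never parked. ∎

**Theorem 2.** *Let $H,q,b$ be positive integers and let $B\ge17Hq^2\log(64bq^2H)$. Every deterministic protocol with $Hq$ sweeps and $b$-bit upward messages errs by more than 1 in some rate, on some $16H$-conditioned $B$-bit network of height $2H+1$. This holds even if priorities are equal, only the requests are private, and downward messages are unlimited.*

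**Proof.** By Lemma 2 and Proposition 4, the sink ends as a dial on a zone $Z$ of length $K$. Choose two permitted, conditioned inputs whose sink levels lie in $Z$ and differ by $K-1$.

The relays of pair $q$ of the sink contain only $2n_H/K<n_H/2$ cells. Some reserve cell therefore lies in a free member $u$ below another relay. The requests in that relay's box are fixed, and by (I1) the box receives the same messages on both inputs. Every sensor below $u$ thus gives the same output on both.

The level $t_u=\xi$ lies to the right of $Z$, and $F_u$ has positive slope on $Z$. By (2), some $j\in S_u$ has $\min\{M_j,\tau_{ju}\}\ge\max Z$. By Proposition 1, the optimal rate of $j$ equals the level of the sink. Its error is therefore at least $(K-1)/2>1$ on one of the two inputs. ∎

## 4. Application to Cluster-Tree Wireless Sensor Networks

Let $R^*$ be the least number of sweeps in which a deterministic protocol with $b$-bit messages solves (1) on all $\kappa$-conditioned $B$-bit networks of height at most $h$.

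**Theorem 3.** *There is an absolute constant $C$ with the following property. If $h\ge3$, $b\ge Ch^4B^2$, $L=B/\log b\ge34$ and $8h\le\kappa\le b^{\sqrt L}$, then*

$$R^*=\Theta\Big(\sqrt{L\min\{h,L\}}\Big),$$

*with absolute implied constants. The same holds if every rate may have an additive error of 1.*

**Proof.** For large $C$, Theorem 1 applies with $k=\lceil b^{1/4}\rceil\ge64$, since $h^2kB=O(b^{3/4})$. Then $L_k\le4L$ and $\log_k\kappa\le4\sqrt L$. Its second bound is $O(\sqrt{hL})$ when $h\le L$, and its first bound is always $O(L)$.

For the lower bound, take

$$H=\min\{\lfloor(h-1)/2\rfloor,\lfloor L/34\rfloor\},\qquad q=\big\lfloor\sqrt{L/(34H)}\big\rfloor .$$

Then $64bq^2H\le2bL\le b^2$, so $17Hq^2\log(64bq^2H)\le B$. Also $2H+1\le h$ and $16H\le\kappa$. Theorem 2 gives $R^*>Hq\ge\frac12\sqrt{HL/34}$, and $H\ge\min\{h/4,L/68\}$. ∎

We now compare these bounds with the CDM. Consider one cluster of capacity $c$ with two sensors of priorities 1 and 2. Both request $2c$ and have no guaranteed rate. This network is 1-conditioned, and its level is $c/3$.

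The first CDM iteration of [1] produces the level $c/2$. From a level $t\in(c/3,c/2]$, the dual subproblems return the rates $(t,2t)$. The primal projection changes them to $((c-t)/2,(c+t)/2)$, and the candidate prices are $2/(c-t)$ and $4/(c+t)$. The second candidate is closer to the current price $1/t$, so it is selected. The next level is $t'=(c+t)/4$, and

$$t'-c/3=\tfrac14\,(t-c/3).$$

The CDM thus gains exactly two bits per iteration here. For $c=2^{B-1}$, it needs $\Omega(B)$ iterations to reach an error of 1.

For fixed $h$ and $\kappa$, Theorem 1 with $k=64$ finishes in $O(\sqrt B)$ sweeps, with a constant number of $B$-bit words per message. Conversely, for $h\ge3$ and $\kappa\ge16$, Theorem 2 with $H=1$ shows that every deterministic method with messages of length polynomial in $B$ needs $\Omega(\sqrt{B/\log B})$ sweeps. This covers every such refinement of the CDM, whatever its messages mean.

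## 5. Conclusions

We have determined, up to constant factors, the number of sweeps that deterministic fair rate allocation requires on well-conditioned cluster trees. In the parameter range of Theorem 3:

- On trees of fixed height, $\Theta(\sqrt{B/\log b})$ sweeps are necessary and sufficient.
- The height must affect the iteration count. It multiplies that count by $\Theta(\sqrt h)$ as long as $h\le B/\log b$.
- Beyond that height, a plain search on the prices is optimal, despite the good conditioning.

These are asymptotic worst-case statements. The hard networks are very large, so they do not conflict with the iteration counts observed on the 15-node network of [1]. The adversary also adapts to the protocol, and we leave open whether randomization can remove the factor $\sqrt h$.

## References

1. Morell, A.; Vicario, J.L.; Vilajosana, X.; Vilajosana, I.; Seco-Granados, G. Optimal Rate Allocation in Cluster-Tree WSNs. *Sensors* **2011**, *11*, 3611–3639.
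2. Kelly, F.; Maulloo, A.; Tan, D. Rate Control for Communication Networks: Shadow Prices, Proportional Fairness and Stability. *J. Oper. Res. Soc.* **1998**, *49*, 237–252.
3. Morell, A.; Vicario, J.L.; Seco-Granados, G. Coupled-Decompositions: Exploiting Primal–Dual Interactions in Convex Optimization Problems. *EURASIP J. Adv. Signal Process.* **2013**, 2013:41.
4. Wei, E.; Ozdaglar, A.; Jadbabaie, A. A Distributed Newton Method for Network Utility Maximization. arXiv:1005.2633.
5. Wang, J.; Chen, H.; Xia, Y. Minimax-Optimal Root Finding for Monotone Concave Functions. arXiv:2612.46638.
6. Kuhn, F.; Locher, T.; Wattenhofer, R. Tight Bounds for Distributed Selection. In *Proceedings of ACM SPAA*, 2007.
7. Assadi, S.; Karpov, N.; Zhang, Q. Distributed and Streaming Linear Programming in Low Dimensions. arXiv:1903.05617.
8. Kiwiel, K.C. Breakpoint Searching Algorithms for the Continuous Quadratic Knapsack Problem. *Math. Program.* **2008**, *112*, 473–491.
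9. Cole, R. Slowing Down Sorting Networks to Obtain Faster Sorting Algorithms. *J. ACM* **1987**, *34*, 200–208.
10. Greenwald, M.; Khanna, S. Power-Conserving Computation of Order-Statistics over Sensor Networks. In *Proceedings of ACM PODS*, 2004.
11. Nisan, N.; Wigderson, A. Rounds in Communication Complexity Revisited. *SIAM J. Comput.* **1993**, *22*, 211–219.
12. Miltersen, P.B.; Nisan, N.; Safra, S.; Wigderson, A. On Data Structures and Asymmetric Communication Complexity. *J. Comput. Syst. Sci.* **1998**, *57*, 37–49.
13. Ibaraki, T.; Katoh, N. *Resource Allocation Problems: Algorithmic Approaches*; MIT Press: Cambridge, MA, USA, 1988.

## Appendix

**Proof of Proposition 1.** Strict feasibility gives $F_v(0)<c_v$, so all levels are positive. Let $\theta_v$ be the least level among $v$ and its ancestors. Give each sensor $j$ with parent $v$ the rate $f_j(\theta_v)$, where $f_j(\infty)=M_j$. By (2), the load on any head $v$ is $F_v(\theta_v)\le c_v$, with equality if $\theta_v=t_v<\infty$.

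Put $\mu_v=1/\theta_v-1/\theta_{\mathrm{parent}(v)}$, where the second term is zero at the sink. These multipliers are nonnegative, and are positive only at saturated heads. Along the path of a sensor $j$ with parent $v$, they sum to $1/\theta_v$. Moreover, $f_j(\theta_v)$ maximizes $w_j\ln r-r/\theta_v$ on $[m_j,M_j]$. The Karush–Kuhn–Tucker conditions therefore hold, and strict concavity makes the optimum unique.

By induction, every linear piece of $F_v$ has an integer intercept and an integer slope in $[0,W_v]$. Also, $F_v$ is constant on $[2^B,\infty)$. Solving $F_v(t)=c_v$ on the piece immediately to the left of $t_v$ proves the second claim. ∎

**Proof of Proposition 2.** Put $N=kh$. Each head merges its own points with the lists of its children. If their total weight is $Y>0$, it replaces them by $N$ points of weight $Y/N$. The $i$-th of these is the least point at which the cumulative weight reaches $iY/N$.

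This replacement lowers the cumulative weight function, at every position, by an amount between 0 and $Y/N$. Heads of equal height have disjoint subtrees. The cumulative function of the final list $P$ is therefore below the true one by an amount between 0 and $hX/N=X/k$.

An interval disjoint from $P$ has weight zero in the final list. Its true weight is the difference of two such errors, and is therefore at most $X/k$. ∎
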